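# The critical dimension of greedy $p$-value model selection in polynomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the number $M_n$ of regressors may grow before the greedy minimal and maximal $p$-value criteria stop being consistent in polynomial regression. The covariate has a bounded symmetric Beta density, the regressors are its orthonormal polynomials, the errors are normal and the true model is fixed and nonempty. The penalty satisfies $M_n+\log n\ll a_n\ll n$. Search over all subsets is then always consistent, whereas greedy search has an explicit critical dimension, at which we find the limiting probability of correct selection. For Legendre regressors and $M_n=\sqrt{2n\log n}+(y+o(1))\sqrt n$ this limit is $\Phi(-y/\sqrt{\log 4})^2$. The main tool is a limit law, for dimensions of the critical order, for the largest supremum norm of a polynomial bounded by one at the random design points.

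## 1 Introduction

Consider the choice of variables in the linear model
$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2\mathbf I),$$
where $\mathbf X$ has $n$ iid rows and $M_n$ columns. Pokarowski, Mielniczuk and Teisseyre (2012), referred to below as PMT, studied two selectors based on $p$-values, mPVC and MPVC. They also proposed greedy versions in which, as in Zheng and Loh (1997), the variables are first ordered by their $t$-statistics. Their results give the greedy and the exhaustive procedures the same range, reaching $M_n=n^{1-\epsilon}$, under a moment condition (A1.4) on all linear combinations of the regressors.

One of the experiments in PMT uses Legendre polynomials of a uniform covariate. These regressors are orthonormal, so the eigenvalue assumptions of PMT hold. The moment condition fails once $M_n\to\infty$, because polynomials are dense in $L^2$ and the fourth moment is unbounded on its unit sphere. We ask how far the results of PMT extend to this example and to its analogues with covariate density proportional to $(1-x^2)^\alpha$, $\alpha\ge0$.

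Earlier work on these designs is mainly concerned with stability of least squares. Cohen, Davenport and Leviatan (2013) showed that $\mathbf X'\mathbf X/n$ is well conditioned when $M_n^{2\alpha+2}\le cn/\log n$. The limit theory of Belloni et al. (2015) and of Portier and Segers (2019) stays in this range. Xu and Zhang (2024) proved exponential ill-conditioning when $M_n^{2\alpha+2}$ exceeds $n$ by a power of $n$. For deterministic grids, the growth of polynomials bounded on the grid was found up to constants in the exponent by Coppersmith and Rivlin (1992) and by Adcock, Platte and Shadrin (2019), whose upper bound uses Rakhmanov (2007). These results do not locate the failure of the ordering step, which occurs after the design has become ill conditioned.

Our main result, Theorem 3, gives a necessary and sufficient condition on $M_n$ for consistency of the greedy procedures in these designs, together with the limiting probability of correct selection in the critical window. Theorem 2 shows that exhaustive search has no such threshold. Both assume a fixed nonempty true model and $M_n+\log n\ll a_n\ll n$.

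The width of the window is determined by about $\log n$ design points at each end of the interval. Theorem 1 expresses the growth exponent as an explicit sum over these points, with an error smaller than its random fluctuation. This gives both the exact constant and a limit law, for dimensions of the critical order.

Three ideas in the proof are borrowed. Constrained equilibrium measures for discrete polynomial problems are due to Rakhmanov (1996). Writing equilibrium measures as mixtures of simpler ones follows Buyarov and Rakhmanov (1999). Replacing Chebyshev zeros by design points is used by Adcock, Platte and Shadrin (2019). The new step is to solve the constrained problem approximately for the random design itself rather than for its mean.

Section 2 defines the design and the selectors. Section 3 states the results and Section 4 proves them. The auxiliary lemmas are proved in the Appendix.

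## 2 Selection criteria based on $p$-values in polynomial regression

Fix $\alpha\ge0$ and put $b=2\alpha+1$. Let $U_1,\dots,U_n$ be iid, independent of $\boldsymbol\varepsilon$, with law
$$\mu(dx)=c_\alpha(1-x^2)^\alpha dx\ \text{ on }[-1,1],\qquad c_\alpha^{-1}=\int_0^\pi\sin^b\theta\,d\theta .$$
Let $L_0=1,L_1,\dots$ be the orthonormal polynomials of $\mu$, with $L_i(1)>0$. We write $M=M_n<n$ and index regressors by degree. The full model is $f=\{0,\dots,M-1\}$, and the columns of $\mathbf X$ are $\mathbf X_i=(L_i(U_l))_{l\le n}$. They are linearly independent almost surely. The true model is $t=\{i:\beta_i\ne0\}$.

For $j\subsetneq j'\subseteq f$, let $\mathrm{pv}(j,j')$ be the upper tail of the $\mathrm{Beta}\big(\frac{|j'|-|j|}2,\frac{n-|j'|}2\big)$ distribution at $1-RSS(j')/RSS(j)$. The criteria of PMT are as follows.

**mPVC** minimises $e^{|j|a_n}\mathrm{pv}(\emptyset,j)$, with $\mathrm{pv}(\emptyset,\emptyset)=e^{a_n}/\sqrt n$.

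**MPVC** maximises $e^{-|j|a_n}\mathrm{pv}(j,f)$, with $\mathrm{pv}(f,f)=1$.

Let $\hat{\boldsymbol\beta}$ be the least squares estimator in the full model and let $V_i=[(\mathbf X'\mathbf X)^{-1}]_{ii}$. The greedy version of a criterion sorts the variables by decreasing $|\hat\beta_i|/\sqrt{V_i}$ and optimises over initial segments of this list.

Let $\mathcal P$ denote the polynomials of degree less than $M$. Then
$$\sqrt{V_i}=\max\Big\{\int qL_i\,d\mu:\ q\in\mathcal P,\ \sum_l q(U_l)^2\le1\Big\}.\tag{1}$$
In particular, $V_i$ is nondecreasing in $M$. With $\|\cdot\|_\infty$ the supremum norm on $[-1,1]$, we also define
$$B_n=\max\{\|q\|_\infty:\ q\in\mathcal P,\ \max_l|q(U_l)|\le1\}.$$

## 3 Results

Put
$$\vartheta=(M/n)^{1/b},\qquad \Lambda_n=\frac b{b+1}M\vartheta,\qquad \tau^2=\frac{8c_\alpha}b\int_0^\infty\frac{v\,dv}{\cosh^{b+1}v}.$$
In the Legendre case $\alpha=0$ we have $\Lambda_n=M^2/(2n)$ and $\tau^2=4\log2$. Each result uses some of the following conditions.

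- **(A1)** The set $t$ is nonempty, $t$ and $(\beta_i)_{i\in t}$ are fixed, and $M_n\to\infty$.
- **(A2)** $(M_n+\log n)/a_n\to0$ and $a_n/n\to0$.
- **(A3)** $\Lambda_n/\log n$ is bounded away from $0$ and $\infty$.

For $M_n\ge\log n$, condition (A2) is exactly the penalty condition of PMT for either criterion.

### 3.1 Variances in the full model

Let $\theta_l^\pm=\arccos(\pm U_l)$ and
$$H^\pm=M\vartheta-2\sum_{l:\ \theta_l^\pm<\vartheta}\operatorname{arcosh}(\vartheta/\theta_l^\pm),\qquad H=\max(H^+,H^-).$$

**Theorem 1.** *Assume (A3) and fix $i$. There is a constant $C$ such that, with probability tending to 1,*
$$|\log B_n-H|\le C\Lambda_n^{1/3},\qquad e^{H-C\Lambda_n^{1/3}}\le n\sqrt{V_i}\le C\sqrt n+e^{H+C\Lambda_n^{1/3}}.$$
*Both $(H-\Lambda_n)/(\tau\sqrt{\Lambda_n})$ and $(\log B_n-\Lambda_n)/(\tau\sqrt{\Lambda_n})$ converge in law to the maximum of two independent $N(0,1)$ variables.*

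### 3.2 Exhaustive and greedy selection

**Theorem 2.** *Under (A1) and (A2), with probability tending to 1 the model $t$ is the unique optimiser of both mPVC and MPVC over all subsets of $f$.*

**Theorem 3.** *Assume (A1) and (A2), and let $\hat t$ be chosen by greedy mPVC or greedy MPVC. Put $\lambda_n=(\Lambda_n-\log n)/\sqrt{\log n}$.*

*(i) If $\lambda_n\to\lambda\in[-\infty,\infty]$ and $\Lambda_n=O(\log n)$, then*
$$P(\hat t=t)\to\Phi(-\lambda/\tau)^2,$$
*where $\Phi$ is the standard normal distribution function.*

*(ii) If $\lambda_n\to\infty$, at any rate, then $\limsup P(\hat t=t)\le1/2$.*

*In particular, the greedy procedures are consistent if and only if $\lambda_n\to-\infty$.*

Setting $\alpha=0$ gives the answer for the example of PMT, with the list of polynomials starting at the constant.

**Corollary 1.** *For Legendre regressors, assume (A1), (A2) and $M_n=\sqrt{2n\log n}+(y+o(1))\sqrt n$ with $y\in\mathbb R$. Then both greedy procedures satisfy $P(\hat t=t)\to\Phi(-y/\sqrt{\log4})^2$.*

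**Remark 1.** The proof shows that (i) and (ii) hold for the probability that $t$ is an initial segment of the ordering. Hence no other penalty or second-step criterion can move the threshold upwards. In particular, the moment condition cannot be removed from Corollary 1 of PMT, even for orthonormal regressors.

**Remark 2.** Lemma 5 of PMT states that $RSS(f\setminus\{i\})/RSS(f)$ stays away from 1 for $i\in t$. Suppose that (A1) holds and $\Lambda_n/\log n\to\gamma\in(0,\infty)$. Since $RSS(f\setminus\{i\})-RSS(f)=\hat\beta_i^2/V_i$, Theorem 1 shows that this conclusion holds for $\gamma<1/2$ and fails for $\gamma>1/2$. The greedy procedures remain consistent for all $\gamma<1$.

## 4 Proofs

We begin with notation and four lemmas, all under (A3). The abbreviation whp means "with probability tending to 1". Constants $c,C>0$ do not depend on $n$, and $n$ is taken large. Put
$$k=M\vartheta/\pi\asymp\log n,\qquad \ell=\log k,\qquad D=k^{3/10},\qquad W=\lceil k^{2b+3}\rceil .$$
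Since $M^{b+1}=n(\pi k)^b$, the dimension $M$ exceeds a fixed power of $n$, and hence every power of $k$.

We use the coordinate $s\in[0,M]$ given by $x(s)=\cos(\pi s/M)$, in which the Chebyshev polynomial $T_M$ equals $\cos\pi s$. Let $s_1<\dots<s_n$ be the design points in this coordinate and let $N(s)=\#\{l:s_l\le s\}$. Define
$$N_0(s)=\int_0^s\sqrt{s^2-\rho^2}\;d(\rho/k)^b,\qquad \Delta=N-N_0 .$$
Then $N_0'(s)=A(s/k)^b$, where
$$A=b\int_0^{\pi/2}\sin^{b-1}\theta\,d\theta=\pi c_\alpha\le\pi b/2 .$$
The intensity of the points $s_l$ is $nc_\alpha(\pi/M)\sin^b(\pi s/M)$. It is at most $N_0'(s)$ and equals $N_0'(s)(1+O(s^2/M^2))$. Statements about the endpoint $1$ apply to $-1$ by symmetry.

**Lemma 1.** *The variables $(H^\pm-\Lambda_n)/(\tau\sqrt{\Lambda_n})$ converge jointly to independent $N(0,1)$ variables. Moreover, whp:*

*(i) $|\Delta(v')-\Delta(v)|\le C\ell\sqrt{1+N_0(v')-N_0(v)}$ for $0\le v<v'\le2W$;*

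*(ii) $s_1\ge1$, and the points $s_l\le2W$ together with the half-integers are $k^{-C}$-separated;*

*(iii) $\sum_{s_l>k}s_l^{-b-2}\le1$.*

The next lemma is the main step. It provides one system of nodes for both the upper and the lower bounds.

**Lemma 2.** *Whp there are $z_1<\dots<z_W\le2W$ among the $s_l$, including all $s_l\le k$, such that the entire function*
$$\Omega(s)=\cos(\pi s)\prod_{j=1}^W\frac{s^2-z_j^2}{s^2-(j-\frac12)^2}$$
*and the counting function $Z$ of its positive zeros satisfy:*

*(i) $Z(v+1)-Z(v)\le CD$ for $v\ge0$, and $Z(v')-Z(v)\ge v'-v-C\ell^2\sqrt{v'}$ for $k\le v<v'$;*

*(ii) $|\log\Omega(0)-H^+|\le k^{1/3}$;*

*(iii) $|\Omega(s+\mathrm i)|\le e^{k^{1/3}}$ for $s\ge k$;*

*(iv) $|\Omega'(z)|\ge e^{-k^{1/3}}$ at every zero $z$.*

To pass from $\Omega$ to polynomials, let $\chi(s)=\big(\sin(\pi s/2M)/(\pi s/2M)\big)^2\in[4/\pi^2,1]$. The formula for a difference of cosines gives
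$$x(z)-x(s)=\frac{\pi^2}{2M^2}(s^2-z^2)\chi(s)\big(1+O(W/M)\big)\qquad(0\le s\le M,\ 0\le z\le2W).\tag{2}$$
Put $S^+(x)=\prod_{j\le W}(x-x(z_j))/(x-x(j-\frac12))$. Then, uniformly,
$$(T_MS^+)(x(s))=(1+o(1))\,\Omega(s)\ \text{ on }[0,M],\qquad S^+=1+o(1)\ \text{ on }[-1,0].\tag{3}$$

**Lemma 3.** *Fix $i$. Whp $\sup_{s\ge0}|\Omega(s)|\le e^{H^++2k^{1/3}}$, and there is $q\in\mathcal P$ with*
$$\sum_lq(U_l)^2\le e^{4k^{1/3}},\qquad \min\Big(q(1),\ n\int qL_i\,d\mu\Big)\ge e^{H^+-2k^{1/3}}.$$

The last lemma controls polynomials away from the endpoints. Let $\mathcal I=\{x(s):M^{1/4}\le s\le M-M^{1/4}\}$.

**Lemma 4.** *Fix an integer $\nu\ge1$. Whp every $q\in\mathcal P$ satisfies:*

*(i) $|q(x(s))|\le4\max_l|q(U_l)|$ for $W\le s\le M-W$;*

*(ii) $\int_{\mathcal I}q^2d\mu\le Cn^{-1}\sum_lq(U_l)^2+CM^{-\nu/5}\|q\|_\infty^2$.*

### 4.1 Proof of Theorem 1

The lower bounds follow from (1) and Lemma 3, applied at both endpoints.

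For the upper bound on $B_n$, let $S^-$ be the analogue of $S^+$ for the sample $(-U_l)$, and put
$$\omega(x)=T_M(x)S^+(x)S^-(-x),\qquad \tilde\omega(s)=\omega(x(s)).$$
The polynomial $\omega$ has degree $M$ and simple zeros. Each zero is a design point or lies in the range of Lemma 4(i). By (3) and Lemmas 2 and 3,
$$\|\omega\|_\infty\le2e^{H+2k^{1/3}},\qquad |\tilde\omega'(z)|\ge\tfrac12e^{-k^{1/3}}\ \text{ at every zero }z\in[0,M].$$

Let $q\in\mathcal P$ satisfy $\max_l|q(U_l)|\le1$. Lagrange interpolation at the zeros of $\omega$ gives
$$|q(x(s))|\le4\sum_z\frac{|\tilde\omega(s)|}{|\tilde\omega'(z)|}\,\frac{|x'(z)|}{|x(s)-x(z)|}.$$
The last fraction is at most $\pi/|s-z|$, because $\sin\phi\le2\sin\frac{\theta+\phi}2$ for $\theta,\phi\in[0,\pi]$. Bernstein's inequality gives $|\tilde\omega(s)|\le\|\omega\|_\infty\min(1,\pi|s-z|)$. All but $2W$ of the zeros are half-integers, so
$$B_n\le C(W+\log M)\,e^{H+3k^{1/3}}\le e^{H+4k^{1/3}}.$$

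In particular $B_n\le n^C$. Taking $\nu$ large in Lemma 4(ii), we obtain whp, for all $q\in\mathcal P$,
$$\sum_lq(U_l)^2\le1\quad\Longrightarrow\quad\|q\|_\infty\le n^C,\quad\int_{\mathcal I}q^2d\mu\le C/n.\tag{4}$$
For such $q$, split $\int qL_i\,d\mu$ into three parts. The set $\mathcal I$ contributes at most $Cn^{-1/2}$. The set where $\min(s,M-s)\le W$ contributes at most $CB_nN_0(W)/n$. The remaining set has measure $O(n^{-3/4})$, and $|q|\le4$ on it. By (1), this proves the upper bound on $V_i$.

The limit laws follow from Lemma 1, since $\Lambda_n^{1/3}=o(\sqrt{\Lambda_n})$. ∎

### 4.2 Proof of Theorem 2

By Szegő (1975, Theorem 7.32.2), $\sup_iL_i(x)^2\le C(1-x^2)^{-\alpha-1/2}$, and this bound is $\mu$-integrable. Truncate it at a large constant and apply Hoeffding's inequality to the fewer than $n^2$ products $L_iL_m$. This gives
$$\max_{i,m\in f}|n^{-1}\mathbf X_i'\mathbf X_m-\mathbf 1_{i=m}|\xrightarrow{P}0 .$$
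Hence whp, for every $j\ne t$ with $|j|\le|t|$, the squared distance of $\mathbf X\boldsymbol\beta$ from the span of model $j$ is at least $\frac n2\min_{i\in t}\beta_i^2$. The projection of $\boldsymbol\varepsilon$ on the full model has squared norm $O_P(M)=o_P(n)$. Therefore $RSS(f)/n\xrightarrow{P}\sigma^2$ and
$$RSS(t)=RSS(f)+O_P(M),\qquad\min_{j\ne t,\ |j|\le|t|}RSS(j)\ge RSS(f)+cn\ \text{ whp}.\tag{5}$$

**Case 1 (mPVC).** The law $\mathrm{Beta}(\frac m2,\frac{n-m}2)$ increases stochastically with $m$. For $m=1$ its tail at $u$ is at least $(1-u)^{n/2}/(\pi n)$. Thus for every $j$, including $j=\emptyset$,
$$\mathrm{pv}(\emptyset,j)\ge(\pi n)^{-1}\big(RSS(j)/RSS(\emptyset)\big)^{n/2}.$$
The ratio $RSS(t)/RSS(\emptyset)$ has a limit in $(0,1)$. Integrating the Beta density therefore gives $\mathrm{pv}(\emptyset,t)\le n^C(RSS(t)/RSS(\emptyset))^{n/2}$ whp. So the logarithm of the criterion at $j$, minus its value at $t$, is at least
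$$(|j|-|t|)a_n+\frac n2\log\frac{RSS(j)}{RSS(t)}-C\log n .$$
By (5), this is at least $a_n-O_P(M+\log n)$ if $|j|>|t|$, and at least $cn-o(n)$ for the other $j\ne t$. Both bounds are positive whp.

**Case 2 (MPVC).** The variable $\mathrm{pv}(t,f)$ is uniform and $a_n\to\infty$. Hence whp $t$ beats every $j$ with $|j|>|t|$. For the other $j\ne t$, (5) gives $1-RSS(f)/RSS(j)\ge c$. As $M=o(n)$, chi-square tail bounds give $\mathrm{pv}(j,f)\le e^{-cn}$. Since $a_n=o(n)$, these models lose as well. ∎

### 4.3 Proof of Theorem 3

Let $\mathcal O$ be the event that the variables of $t$ come first in the ordering. The event $\hat t=t$ implies $\mathcal O$, and by Theorem 2, $P(\hat t=t)=P(\mathcal O)+o(1)$. Write
$$\hat\beta_i/(\sigma\sqrt{V_i})=\xi_i+\delta_i,\qquad\delta_i=\beta_i/(\sigma\sqrt{V_i}).$$
Given $\mathbf X$, the $\xi_i$ are jointly normal and each is $N(0,1)$. Thus $\max_i|\xi_i|\le2\sqrt{\log n}$ whp.

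**Step 1. Under (A3), $\max_{i\notin t}\xi_i\to\infty$ in probability.** This needs proof because the $\xi_i$ can be almost collinear. We show that those of highest degree are not.

Let $d=\lfloor M^{1/4}\rfloor$. For $M-d\le m<M$ and a fixed integer $\nu$, put
$$g_m=L_m(1)\sum_{j=0}^\nu(-1)^j\binom\nu j\frac{L_{m+2jd}}{L_{m+2jd}(1)} .$$
Then $\int qg_m\,d\mu=\int qL_m\,d\mu$ for $q\in\mathcal P$. Since $L_m(1)^2=(2m+b)\Gamma(m+b)/(m!\,\Gamma(b+1))$ increases with $m$, we also have $\|g_m\|_{L^2(\mu)}\le2^\nu$.

Laplace's integral for ultraspherical polynomials states that
$$L_m(\cos\theta)=L_m(1)\,E\zeta^m,\qquad \zeta=\cos\theta+\mathrm i\sin\theta\cos\phi,$$
where $\phi$ has density proportional to $\sin^{b-1}\phi$ on $[0,\pi]$. Here $|\zeta|\le1$ and $|1-\zeta|\le\theta$, so
$$|g_m(\cos\theta)|=L_m(1)\,\big|E\zeta^m(1-\zeta^{2d})^\nu\big|\le L_m(1)(2d\theta)^\nu .$$
By parity, $|g_m|\le M^C(2\pi M^{-1/2})^\nu$ outside $\mathcal I$. For large $\nu$, (1) and (4) now give $V_m\le C/n$ for all these $m$, whp.

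Since $E\|\mathbf X_m\|^2=n$, Markov's inequality shows that whp at least $d/2$ of these indices satisfy $\|\mathbf X_m\|^2\le n\ell$. Write $\xi_m=\mathbf e_m'\boldsymbol\varepsilon/\sigma$ with a unit vector $\mathbf e_m$. For $m'\ne m$ we have $(\mathbf e_m-\mathbf e_{m'})'\mathbf X_m=V_m^{-1/2}$. Hence at least $d/2$ of the vectors $\mathbf e_m$ are at mutual distance at least $c/\sqrt\ell$.

By Sudakov's inequality, the conditional mean of $\max_m\xi_m$ is at least $c\sqrt{(\log d)/\ell}\to\infty$. By the Gaussian Poincaré inequality, its conditional variance is at most 1. This completes Step 1.

**Step 2. Proof of (i).** First assume (A3) and apply Theorem 1 to each $i\in t$. Up to events of vanishing probability there are two cases.

- If $H\le\log n-k^{2/5}$, then $\min_{i\in t}|\delta_i|\ge e^{k^{2/5}/2}\gg\sqrt{\log n}$, so $\mathcal O$ holds.
- If $H\ge\log n+k^{2/5}$, then $\max_{i\in t}|\delta_i|\le1$, so $\mathcal O$ fails by Step 1.

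The limit law of $H$ is continuous and $k^{2/5}=o(\sqrt{\Lambda_n})$. Therefore
$$P(\mathcal O)=\Phi\Big(\frac{\log n-\Lambda_n}{\tau\sqrt{\Lambda_n}}\Big)^2+o(1)\to\Phi(-\lambda/\tau)^2 .$$
It remains to treat subsequences on which $\Lambda_n/\log n\to0$. Compare them with a larger dimension for which $\Lambda_n\sim\frac12\log n$. Monotonicity of $V_i$ gives $\min_{i\in t}|\delta_i|\gg\sqrt{\log n}$ whp, so $P(\mathcal O)\to1$.

**Step 3. Proof of (ii).** Theorem 1 and monotonicity of $V_i$ give $\delta_i\xrightarrow{P}0$ for $i\in t$. Fix $i\in t$ and $m\notin t$. The event $\mathcal O$ requires
$$(\xi_i-\xi_m+\delta_i)(\xi_i+\xi_m+\delta_i)\ge0 .$$
Given $\mathbf X$, the two factors are independent nondegenerate normal variables, and one of them has variance at least 2. The conditional probability of this inequality is therefore $\frac12+O(|\delta_i|)$, which proves (ii).

The final assertion of the theorem follows by passing to subsequences. ∎

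## 5 Appendix

**Proof of Lemma 1.** Let $g(u)=2\operatorname{arcosh}(1/u)$ for $u<1$ and $g(u)=0$ otherwise. Then $H^+=\pi k-\sum_lg(s_l/k)$. The substitution $u=1/\cosh v$ gives, for fixed $m\ge1$,
$$E\sum_lg(s_l/k)^m=\big(1+O(k^2/M^2)\big)\,Ak\,\frac{m2^m}{b+1}\int_0^\infty\frac{v^{m-1}dv}{\cosh^{b+1}v}.$$
This equals $\pi k/(b+1)+o(1)$ for $m=1$, equals $\tau^2\Lambda_n+o(1)$ for $m=2$, and is $O(k)$ for $m=3$. No observation contributes to both $H^+$ and $H^-$, so their covariance is $O(k^2/n)$. Lyapunov's theorem gives the joint limit.

For (i), apply Bernstein's inequality for binomial variables to all intervals whose endpoints have integer values of $N_0$. There are at most $k^C$ relevant intervals, and monotonicity of $N$ and $N_0$ extends the bound to all endpoints.

For (ii), note that $N_0(1)\to0$ and that the intensity on $[0,2W]$ is bounded by a power of $k$. A union bound then gives the separation. The sum in (iii) has expectation $O(k^{-b-1})$. ∎

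**Proof of Lemma 2.** We work on the event of Lemma 1. The increment of a function $F$ over an interval $I$ is written $F(I)$.

*Step 1. A random potential.* For $\operatorname{Im}z>0$ let $w=\sqrt{k^2-z^2}$ with $\operatorname{Re}w>0$. For $v\in[0,k]$ let $r=\sqrt{k^2-v^2}$. Define
$$\varphi(z)=\pi w-\int_0^k\log\frac{w+r}{w-r}\,dN(v),\qquad h=\operatorname{Re}\varphi,$$
where the logarithm vanishes at $w=\infty$. The boundary value of $\operatorname{Im}\varphi$ is odd and equals $-\pi F(s)$ for almost all $s>0$. Here $F(s)=N(s)$ for $s\le k$, and for $s>k$
$$F(s)=\sqrt{s^2-k^2}+\int_0^k\psi_s\,dN,\qquad\psi_s(v)=\frac2\pi\arctan\frac r{\sqrt{s^2-k^2}} .$$
We set $\psi_k=1$. As $N(k)\le Ck$, we have $F(s)=s+O(k^2/s)$ for $s\ge2k$.

The function $\varphi(z)+\mathrm i\pi z$ is $O(1/|z|)$ at infinity and has at most logarithmic singularities on the real line. It therefore belongs to the Hardy space $H^2$, and the Schwarz formula gives
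$$h(z)=\pi\operatorname{Im}z-\int_0^\infty(F(v)-v)\operatorname{Re}\frac{2v}{v^2-z^2}\,dv.\tag{6}$$

*Step 2. The deterministic part.* Let $\varphi_0,h_0,F_0$ be obtained by replacing $N$ with $N_0$. We use the identity
$$\int_0^a\log\frac{w+\sqrt{a^2-u^2}}{w-\sqrt{a^2-u^2}}\,du=\pi\big(w-\sqrt{w^2-a^2}\big).$$
It holds because both sides vanish at infinity and have derivative $\pi-\pi w/\sqrt{w^2-a^2}$. Apply it with $a^2=k^2-\rho^2$ and $u=\sqrt{v^2-\rho^2}$, and use the definition of $N_0$. This yields
$$\varphi_0(z)=\pi\int_0^k\sqrt{\rho^2-z^2}\;d(\rho/k)^b,\qquad F_0(s)=\int_0^k\sqrt{(s^2-\rho^2)_+}\;d(\rho/k)^b .$$
Hence for $s\ge k$, using $b\ge1$,
$$1\le F_0'(s)\le A,\qquad N_0'(s)-F_0'(s)=\int_k^s\frac{s\,d(\rho/k)^b}{\sqrt{s^2-\rho^2}}\ge\sqrt{\frac{s-k}k}.\tag{7}$$

Let $s\ge0$ and $\kappa=\operatorname{Re}\sqrt{\rho^2-(s+\mathrm i)^2}$. From $\kappa^2-s^2/\kappa^2=\rho^2-s^2+1$ we get
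$$(\rho^2-s^2)_+\le\kappa^2\le(\rho^2-s^2)_++s+1,\qquad\kappa\le\frac s{\sqrt{s^2-\rho^2}}\ \text{ if }s>\rho.\tag{8}$$
Consequently
$$h_0(s+\mathrm i)\ge c(k-s)_+^{3/2}k^{-1/2}\ \ (s\ge0),\qquad h_0(s+\mathrm i)\le\pi A\ \ (s\ge k).\tag{9}$$

*Step 3. The fluctuations.* If $g\ge0$ is continuous and unimodal on $[0,k]$, then
$$\Big|\int_0^kg\,d\Delta\Big|\le C\ell^2\sup_vg(v)\sqrt{1+k-v}.\tag{10}$$
To see this, split $[0,k]$ into $O(\ell)$ intervals on which $1+k-v$ varies by at most a factor 2. On each of them, integrate by parts and use Lemma 1(i).

For $k\le s<s'$, the function $\psi_s-\psi_{s'}$ is unimodal in $r$ by the subtraction formula for the arctangent. Since $|\partial_s\psi_s(v)|\le((k-v)(s-k))^{-1/2}$, it is at most $\min\big(1,2\sqrt{(s'-s)/(k-v)}\big)$. By (10), together with Lemma 1(i) on $[0,k]$,
$$|(F-F_0)(I)|\le C\ell^2\sqrt{1+|I|}\qquad\text{for every interval }I\subset[0,\infty).\tag{11}$$

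Next take $z=s+\mathrm i$ and
$$g=\log\Big|\frac{w+r}{w-r}\Big|=\operatorname{artanh}\frac{2r\operatorname{Re}w}{|w|^2+r^2},$$
which is also unimodal in $r$. As $|w^2-r^2|=|v^2-z^2|\ge1$, we have $g\le\log(2+4k^2)$. It follows that $g\le C\ell\min(1,\operatorname{Re}w/r)$. By (8), $\operatorname{Re}w\le C\sqrt{k(1+(k-s)_+)}$. Thus (10) gives
$$|(h-h_0)(s+\mathrm i)|\le C\ell^3\sqrt{1+(k-s)_+}.$$
Combining this with (9),
$$h(s+\mathrm i)\ge-C\ell^{9/2}k^{1/4}\ge-D\ \ (s\ge0),\qquad h(s+\mathrm i)\le D\ \ (s\ge k).\tag{12}$$

*Step 4. Choice of the nodes.* Let $I\subset[k,2W]$ be an interval and put $Y=(N_0-F_0)(I)$. By (7), $Y\ge\frac23|I|^{3/2}k^{-1/2}$ and $N_0(I)\le Y+A|I|$. Lemma 1(i) and (11) give
$$N(I)-F(I)\ge Y-C\ell^2\sqrt{1+|I|+Y}\ge-C\ell^3k^{1/4}\ge-D,\tag{13}$$
$$F(I)\ge|I|-C\ell^2\sqrt{1+|I|}\ge-D.\tag{14}$$

Go through the points $s_l\le2W$ in increasing order. Keep $s_l$ if at most $F(s_l)-1$ points have been kept before it. All $s_l\le k$ are kept. Let $Z^*$ count the kept points.

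Applying (14) from the last kept point gives $Z^*\le F+D$. Applying (13) from the last rejected point, or from $k$ if there is none, gives $Z^*\ge F-D-1$. In particular $Z^*(2W)\ge W$. Let $z_1,\dots,z_W$ be the first $W$ kept points.

With $Z_0(v)=\lfloor v+\frac12\rfloor$ we have $Z=\min(Z^*,W)+(Z_0-W)_+$. Recall that $F(v)=v+O(k^2/v)$ for $v\ge2k$. Hence $|Z-F|\le CD$ everywhere, and $Z=Z_0$ beyond $2W$. Together with (7) and (11), this proves (i). It also shows that
$$|Z(v)-Z_0(v)-F(v)+v|\le CD\min(1,W/v).\tag{15}$$

*Step 5. Comparison of $\Omega$ with $h$.* Integration by parts gives
$$\log\Big|\frac{\Omega(z)}{\cos\pi z}\Big|=-\int_0^\infty(Z-Z_0)(v)\operatorname{Re}\frac{2v}{v^2-z^2}\,dv .$$
For $z=s+\mathrm i$ we have $\log|\cos\pi z|=O(1)$. By (6) and (15), uniformly in $s\ge0$,
$$\big|\log|\Omega(s+\mathrm i)|-h(s+\mathrm i)\big|\le C+CD\int_0^\infty\frac{\min(1,W/v)}{|v-s-\mathrm i|}\,dv\le CD\ell.\tag{16}$$
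Since $D\ell=o(k^{1/3})$, (12) now gives (iii).

At a zero $z$,
$$\frac{|\Omega'(z)|}{|\Omega(z+\mathrm i)|}=\prod_{z'\ne z}\big(1+(z-z')^{-2}\big)^{-1/2},$$
where $z'$ runs over the real zeros of $\Omega$. By (i) and Lemma 1(ii), the product is at least $e^{-CD\ell}$. With (12) and (16), this proves (iv).

Finally, $\log(\Omega(\mathrm i)/\Omega(0))=\sum_{z>0}\log(1+z^{-2})=O(D)$. Similarly,
$$h(\mathrm i)=\pi\sqrt{k^2+1}-\int_0^k\log\frac{(\sqrt{k^2+1}+r)^2}{1+v^2}\,dN(v)=H^++O(D),$$
because $2\operatorname{arcosh}(k/v)=\log((k+r)^2/v^2)$. Now (ii) follows from (16) at $s=0$. ∎

**Proof of Lemma 3.** Define $s_*$ by $N_0(s_*)=k^{1/4}$ and put $J=N(s_*)\sim k^{1/4}$. Then $s_*=o(k)$. As $b\ge1$, we have $N_0(s)\le Cs^2/k$ on $[0,k]$, so $s_*^2/k\ge ck^{1/4}$.

By Lemma 2(i), we can choose a set $\mathcal D$ of $2J$ zeros of $\Omega$ in $[2k,3k]$. We remove these zeros and double the first $J$:
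$$\Pi(s)=\Omega(s)\prod_{l\le J}(1-s^2/s_l^2)\prod_{z\in\mathcal D}(1-s^2/z^2)^{-1},$$
$$q(x)=T_M(x)S^+(x)\prod_{l\le J}\frac{x-x(s_l)}{1-x(s_l)}\prod_{z\in\mathcal D}\frac{1-x(z)}{x-x(z)} .$$
The polynomial $q$ has degree $M-J$. By (2) and (3),
$$q(x(s))=(1+o(1))\chi(s)^{-J}\Pi(s),$$
and $\chi(s)^{-J}=1+o(1)$ for $s\le k$. Also $\Pi(s)=\Omega(0)\prod_z(1-s^2/z^2)$, where $z$ runs over the positive zeros of $\Pi$ with multiplicity. We consider three ranges of $s$.

*(a) $0\le s\le s_*$.* Here $\Pi\ge0$, since all zeros in this range are double. Moreover $\sum_zz^{-2}\le CD$, so $\Pi\ge\Omega(0)/2$ on $[0,1/k]$.

*(b) $s_*\le s\le k$.* Bound $|1-s^2/z^2|$ by $s^2/z^2$ for $z\le s$, and by $e^{-s^2/z^2}$ for $z>s$. This gives
$$\log\frac{|\Pi(s)|}{\Omega(0)}\le2\int_1^s\frac{N(v)}v\,dv+2\int_1^s\frac{\min(N(v),J)}v\,dv-s^2\sum_{z>s}z^{-2}.\tag{17}$$
Put $u=s/k$. By Lemma 1(i), uniformly in this range, the first term equals
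$$(1+o(1))\frac{2A}{(b+1)^2}\,u^{b-1}\frac{s^2}k\le\Big(\frac\pi4u^{b-1}+o(1)\Big)\frac{s^2}k .$$
For the last term, integrate by parts, using Lemma 1(i) below $k$ and Lemma 2(i) above $k$. We obtain
$$k\sum_{z>s}z^{-2}\ge1+A\int_u^1v^{b-2}dv-o(1).$$

Choose a constant $u_0>0$ such that $\frac\pi2u^{b-1}-A\int_u^1v^{b-2}dv\le\frac\pi4$ for $u\le u_0$. This is possible for every $b\ge1$. For $u\le u_0$, bound the second term of (17) by the first. For $u>u_0$, bound it by $2J\ell=o(s^2/k)$. Since $1-\pi/4>1/5$, in both cases
$$|\Pi(s)|\le\Omega(0)e^{-s^2/(5k)}\le\Omega(0)e^{-ck^{1/4}}.$$

*(c) $s\ge k$.* All zeros of $\Pi$ are real, so $|\Pi(s)|\le|\Pi(s+\mathrm i)|$. At $s+\mathrm i$, each added factor has modulus at most $2s^2$, and each removed factor has modulus at least $s^2/(54k^3)$. Since $J\to\infty$ and $J\ell=o(k^{1/3})$, Lemma 2(iii) gives
$$|q(x(s))|\le e^{k^{1/3}}(Ck^6/s^2)^J\le e^{2k^{1/3}}s^{-b-2}.$$

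The polynomial $q$ vanishes at the design points with $s_l\le k$. Thus (c) and Lemma 1(iii) give the bound on $\sum_lq(U_l)^2$.

Next, $q(1)=(1+o(1))\Omega(0)$. The polynomial $L_i$ is bounded on $[-1,1]$ and bounded below by a positive constant near 1. So (a), (b) and (c) give
$$n\int qL_i\,d\mu\ge\Omega(0)\big(ck^{-2b-1}-Cke^{-ck^{1/4}}\big)-Ce^{2k^{1/3}} .$$
Whp $H^+\ge ck$, and the claimed lower bounds follow from Lemma 2(ii).

It remains to bound $\Omega$. On $[0,s_*]$ we have $|\Omega|\le\Omega(0)k^{2J}$. On $[s_*,k]$, the right side of (17) also bounds $\log(|\Omega(s)|/\Omega(0))$. For $s\ge k$ we have $|\Omega(s)|\le|\Omega(s+\mathrm i)|\le e^{k^{1/3}}$. ∎

**Proof of Lemma 4.** (i) On $|x|\le1-M^{-2}$, the design points have intensity at least $cnM^{-2\alpha}\ge cM^2/k^b$. Hence whp every point of $[-1,1]$ is within $\gamma=Ck^{b+1}/M^2$ of a design point.

Assume $\max_l|q(U_l)|\le1$. Put $\eta=16M^2\gamma^2\ge2\gamma$, and let $Q_j$ be the maximum of $|q|$ on $|x|\le1-j\eta$. For $j\eta\le1/2$, Bernstein's inequality on this interval gives
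$$|q'(x)|\le2MQ_j/\sqrt\eta\qquad\text{for }|x|\le1-(j+\tfrac12)\eta .$$
Comparing with the nearest design point, we get $Q_{j+1}\le1+Q_j/2$. Hence $Q_j\le2+2^{-j}Q_0$.

Take $j=\lceil16M^2\eta\rceil$. Chebyshev's bound on the growth of a polynomial outside an interval gives $Q_0\le Q_je^{2M\sqrt{j\eta}}\le Q_je^{j/2}$. It follows that $Q_j\le4$. Since $j\eta=O(k^{4b+4}/M^2)=o(W^2/M^2)$, this proves (i).

(ii) Divide $[M^{1/4},M-M^{1/4}]$ into equal cells with length of order $M^{-1/10}$, and divide each cell into $2\nu$ equal parts. The intensity of the $s_l$ is at least $M^{1/5}$ on this range and varies by a factor $1+o(1)$ on each cell. By Chernoff's bound, whp every part contains at least half its expected number of points.

In every second part of a cell, choose the design point at which $|q|$ is smallest. Interpolate $s\mapsto q(x(s))$ at these $\nu$ points by a polynomial of degree $\nu-1$. The Lebesgue constant is bounded in terms of $\nu$. By Bernstein's inequality, the $\nu$th derivative of $q(x(s))$ is at most $\pi^\nu\|q\|_\infty$ in modulus. Therefore, on a cell of $\mu$-measure $m$,
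$$\max_{\text{cell}}q^2\le\frac C{nm}\sum_{U_l\in\text{cell}}q(U_l)^2+CM^{-\nu/5}\|q\|_\infty^2 .$$
Multiplying by $m$ and summing over the cells proves (ii). ∎

## References

Adcock, B., Platte, R. B. and Shadrin, A. (2019). Optimal sampling rates for approximating analytic functions from pointwise samples. *IMA J. Numer. Anal.* 39. arXiv:1610.04769.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* 186. arXiv:1212.0442.

Buyarov, V. S. and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. *Sb. Math.* 190.

Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* 23.

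Pokarowski, P., Mielniczuk, J. and Teisseyre, P. (2012). Linear regression model selection using $p$-values when the model dimension grows. arXiv:1205.4146.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56. arXiv:1801.01797.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187.

Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. *Ann. of Math.* 165.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Xu, Z. and Zhang, X. (2024). Stability of least squares approximation under random sampling. arXiv:2407.10221.

Zheng, X. and Loh, W.-Y. (1997). A consistent variable selection criterion for linear models with high-dimensional covariates. *Statist. Sinica* 7.
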